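# A SHORT CONVERGENCE PROOF FOR DISTRIBUTED ALGORITHMS IN A GAME OF POWER GENERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Hoang and Ahn proposed three distributed algorithms that seek the Nash equilibrium of a quadratic power generation game over a connected undirected network. Their theorems assume a lower bound on the cost coefficients and sufficiently small estimator time constants. They give global exponential convergence without generation limits, and local exponential convergence with limits under Slater's condition and strict complementary slackness. This paper proves all three theorems by one elementary eigenvector argument, with no reduced model, boundary-layer model or singular perturbation theorem. The time constants may have arbitrary ratios. The argument also shows that, with at least two players and the other hypotheses unchanged, the first two algorithms do not need small time constants.

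*Key words and phrases.* Aggregative game, distributed algorithm, dynamic average consensus, passivity, smart grid.

## 1. Introduction.

An electricity user who owns a generator weighs its fuel cost against a price that depends on the production of all users. Each user $i$ in a set $P$ therefore faces a problem

$$\text{minimize } f_i(x_i,\bar x,\alpha)\ \text{ over } x_i\in A_i,\qquad \bar x=\sum_{j\in P}x_j, \tag{1}$$

where $\alpha$ is the net demand of the grid. No user observes $\bar x-\alpha$, so a Nash equilibrium (NE) has to be found by communication between neighbors. Nguyen, Hoang and Ahn [11] designed three algorithms for this task under limited control authority (LCA), meaning that each player follows the information it needs at a rate of its own. Their main results are the three convergence theorems [11, Theorems 4.3, 5.4 and 6.3].

The algorithms combine the proportional-integral consensus estimator of [6], the two-time-scale tracking scheme of [10] and the multiplier flow of [5]. The analysis in [11], like that of a related demand response game in [13], rests on singular perturbations. It constructs boundary-layer and reduced models, proves them stable, and checks the five hypotheses of [9, Theorem 11.4]. Its study of the constrained reduced model also uses a logarithmic Lyapunov function, the Grönwall–Bellman lemma and a limiting equation theorem. The cited singular perturbation theorem has one small parameter, whereas every unit here has its own time constant $\epsilon_i$. Problems with several such parameters need additional care in general [1], [2].

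Another line of work uses energy arguments. Passivity of the estimator with unit time constants is shown in [8], and passivity gives NE seeking on a single time scale in [7]. The work closest to our argument for the first two algorithms is [12], which treats aggregative games with an integral estimator by a quadratic Lyapunov function, under conditions on the gains. These works do not have the derivative estimator, the LCA tracking equations or the quotients of estimates that occur in [11].

The first contribution of this paper is a short common proof of the three theorems. The key observation is that, on any mode that does not decay, the derivative estimator cancels the LCA tracking lag exactly. What remains is a game coupled directly to an estimator, which two elementary lemmas handle. The second contribution comes from the same proof: if $2\phi_i+\rho>0$ for all players, in the notation of Section 3, the first two algorithms need no bound on the $\epsilon_i$. The hypothesis of [11] implies this inequality whenever $|P|\ge2$. As in [11], the results with generation limits are local and assume Slater's condition and strict complementary slackness, and the result for the third algorithm assumes small $\epsilon_i$.

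Section 2 treats the estimator and Section 3 the game. Sections 4, 5 and 6 state the algorithms and theorems, and Section 7 concludes. Graph facts are in Appendix A and proofs in Appendix B.

We write $\mathbf 1$ for an all-ones vector, $\|\cdot\|$ for the Euclidean norm and its operator norm, and $v^H$ for the conjugate transpose. The notation $M\succ0$ means that $M$ is positive definite. Stars mark equilibrium values. E.S. means locally exponentially stable, and G.E.S. means globally exponentially stable.

## 2. Preliminary.

### 2.1. Stability by linearization.

We use only one fact from stability theory [9, Chapter 4]. Suppose that a vector field is smooth near an equilibrium and that its Jacobian there has no eigenvalue $s$ with $\operatorname{Re}s\ge0$. Then the equilibrium is E.S., and it is G.E.S. if the field is affine.

### 2.2. The consensus estimator.

Let $V$ be a set of $n\ge2$ units that communicate over a connected undirected graph with Laplacian $L$. For time constants $\epsilon_i>0$, put

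$$E=\operatorname{diag}(\epsilon_i),\qquad \bar\epsilon=\max_i\epsilon_i,\qquad J=\tfrac1n\mathbf 1\mathbf 1^\top .$$

We say that a pair $(z,\mu)$ is *driven by* $u(t)\in\mathbb R^n$ if

$$E\dot z=u-z-L(z+\mu),\qquad E\dot\mu=Lz. \tag{2}$$

The quantity $\mathbf 1^\top E\mu$ is conserved. For constant $u$, the equilibria are given by $z=Ju$ and $L\mu=u-Ju$, and there is exactly one for each value of this quantity.

Stability is therefore always understood with the conserved quantity of each estimator fixed at its initial value. This places no restriction on the initial state. Adding a multiple of $\mathbf 1$ to $\mu$ affects no other variable, so the fixed value is immaterial. The same neutral direction is discarded in [11, proof of Lemma 6.1].

The first lemma concerns (2) with $d/dt$ replaced by a complex number $s$. Its part (a) is the passivity computation of [8], weighted by $E$.

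**Lemma 2.1.** *Let $\operatorname{Re}s\ge0$, and let $u,z,\mu\in\mathbb C^n$ satisfy*

$$sEz=u-z-L(z+\mu),\qquad sE\mu=Lz,\qquad \mathbf 1^\top E\mu=0. \tag{3}$$

*Then:*

(a) *$\operatorname{Re}z^Hu\ge\|z\|^2$, and $u=0$ implies $z=\mu=0$;*

(b) *$\|z-Ju\|\le C\min\{1,|s|\bar\epsilon\}\,\|u\|$, where $C$ depends only on the graph.*

*Proof.* See Appendix B.

## 3. Game formulation.

We recall the model of [11]. Unit $i\in V$ has a constant net consumption $c_i$, and $\alpha=\sum_{i\in V}c_i$. The players form a nonempty set $P\subseteq V$. Player $i$ generates $x_i$ and pays

$$f_i=\phi_ix_i^2+\psi_ix_i+m_i+\big(\rho(\alpha-\bar x)+\sigma_i\big)(c_i-x_i),\qquad \rho>0 .$$

Define

$$D=\operatorname{diag}(2\phi_i+\rho)_{i\in P},\qquad B=D+\rho\mathbf 1\mathbf 1^\top,\qquad b_i=\psi_i-\sigma_i-\rho c_i .$$

The vector of marginal costs $\partial f_i/\partial x_i$ is then $Dx+\rho(\bar x-\alpha)\mathbf 1+b=Bx+b-\rho\alpha\mathbf 1$. The cost hypothesis in [11] is

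$$\phi_i>\tfrac12(|P|-3)\rho,\qquad i\in P. \tag{4}$$

It says that $D_{ii}>(|P|-2)\rho$. For $|P|\ge2$ this gives $D\succ0$ and hence $B\succ0$. For $|P|=1$ it gives $B=D+\rho>0$. We assume throughout that $B\succ0$.

Generation limits have the form $A_i=[x_i^l,x_i^u]$, and we always assume Slater's condition $x_i^l<x_i^u$. Write the limits as $h(x)=Gx-g\le0$, where the components $h_r$ are the functions $x_i^l-x_i$ and $x_i-x_i^u$. Without limits, $G$ has no rows and all multipliers below are absent.

For a convex quadratic objective with affine constraints, the Karush–Kuhn–Tucker (KKT) conditions characterize the minimizers [4, Section 5.5.3]. Since $B_{ii}>0$, each $f_i$ is convex in $x_i$. Thus $x^*$ is a NE exactly when there is a $\lambda^*$ with

$$Bx^*+b-\rho\alpha\mathbf 1+G^\top\lambda^*=0,\qquad \lambda^*\ge0,\qquad h(x^*)\le0,\qquad \lambda_r^*h_r(x^*)=0. \tag{5}$$

These are also the KKT conditions for minimizing $\frac12x^\top Bx+(b-\rho\alpha\mathbf 1)^\top x$ subject to $h(x)\le0$. Hence the NE exists and is unique.

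Call $r$ *active* if $h_r(x^*)=0$. The active rows of $G$ belong to different players, so they are linearly independent and $\lambda^*$ is unique. *Strict complementary slackness* means that $\lambda_r^*>0$ for every active $r$. It holds vacuously without limits.

In all three algorithms, player $i$ forms an estimate $p_i$ of $\bar x-\alpha$. For a gain $k>0$, the players follow

$$\dot x=-k\,(Dx+\rho p+b+G^\top\lambda),\qquad \dot\lambda_r=\lambda_rh_r(x). \tag{6}$$

By (5), the point $(x^*,\lambda^*)$ is at rest when $p=(\bar x^*-\alpha)\mathbf 1$. The second lemma concerns the linearization of (6) at this point. It adapts the usual eigenvector test for saddle point matrices [3, Section 3].

**Lemma 3.1.** *Assume strict complementary slackness. Let $\operatorname{Re}s\ge0$, and let complex vectors $x,\lambda,p$ satisfy*

$$\tfrac sk\,x+Dx+\rho p+G^\top\lambda=0,\qquad \big(s-h_r(x^*)\big)\lambda_r=\lambda_r^*(Gx)_r\quad\text{for all }r. \tag{7}$$

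*Then:*

(a) *$x^HDx+\rho\operatorname{Re}x^Hp\le0$;*

(b) *$\frac{s^2}{k}x+s(Dx+\rho p)+G^\top\operatorname{diag}(\lambda^*)Gx=0$;*

(c) *$x=p=0$ implies $\lambda=0$.*

*Proof.* See Appendix B.

## 4. The algorithm for the game without constraints in power generation.

Let $S$ be the $n\times|P|$ matrix that extends a vector on $P$ by zeros to $V$. Let $\gamma_i>0$ be the LCA rate of player $i$.

> **Algorithm 1** ([11], without generation limits)
>
> **Fast dynamic:** $(z,\mu)$ is driven by $c-Sx$, and $(w,\nu)$ is driven by $-S\dot x$.
>
> **Slow dynamic:** equation (6) without multipliers, where
> $$\dot y_i=-\gamma_i(y_i+z_i)-w_i,\qquad p_i=ny_i,\qquad i\in P. \tag{8}$$

In the input of an estimator, $\dot x$ stands for the right-hand side of (6). The equilibrium associated with the NE has

$$x=x^*,\qquad z^*=\tfrac1n(\alpha-\bar x^*)\mathbf 1,\qquad w^*=0,\qquad y_i^*=\tfrac1n(\bar x^*-\alpha), \tag{9}$$

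with $\mu^*$ and $\nu^*$ determined as in Section 2.2.

**Theorem 4.1.** *Assume $D\succ0$. For all positive $k$, $\gamma_i$ and $\epsilon_i$, the equilibrium (9) of Algorithm 1 is G.E.S. In particular, $x(t)$ converges exponentially to the NE from every initial state.*

*Proof.* See Appendix B.

## 5. The algorithm for the game under constraints in power generation.

> **Algorithm 2** ([11], with generation limits)
>
> **Fast dynamic:** as in Algorithm 1.
>
> **Slow dynamic:** equations (6) and (8), with one multiplier for each limit.

**Theorem 5.1.** *Assume $D\succ0$, Slater's condition and strict complementary slackness. For all positive $k$, $\gamma_i$ and $\epsilon_i$, the equilibrium of Algorithm 2 given by (9) and $\lambda=\lambda^*$ is E.S.*

*Proof.* See Appendix B.

The conclusion covers every initial state near the equilibrium, including those with positive multipliers, which are the ones considered in [11].

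## 6. The generalized algorithm via leader-following consensus.

In the third algorithm, each player estimates $x_j-c_j$ separately for every unit $j$. Set $x_j=0$ for $j\notin P$. Let $a^j$ be column $j$ of the adjacency matrix. Write $z^j=(z_{ij})_{i\in V}$, and likewise for the other estimator states.

> **Algorithm 3** ([11], with generation limits and individual estimates)
>
> **Fast dynamic:** for each $j\in V$, the pairs $(z^j,\mu^j)$, $(w^j,\nu^j)$ and $(d^j,\eta^j)$ are driven by $a^j$, $(c_j-x_j)a^j$ and $-\dot x_ja^j$, respectively.
>
> **Slow dynamic:** equation (6), where, for $i\in P$ and $j\in V$,
> $$\dot y_{ij}=-\gamma_iy_{ij}-\frac{\gamma_iw_{ij}+d_{ij}}{z_{ij}},\qquad p_i=x_i-c_i+\sum_{j\in V\setminus\{i\}}y_{ij}. \tag{10}$$

Put $\zeta_j=\mathbf 1^\top a^j/n$, which is positive because the graph is connected. The equilibrium associated with the NE has

$$x=x^*,\quad \lambda=\lambda^*,\quad z_{ij}^*=\zeta_j,\quad w_{ij}^*=\zeta_j(c_j-x_j^*),\quad d_{ij}^*=0,\quad y_{ij}^*=x_j^*-c_j. \tag{11}$$

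The vector field is smooth near this point.

**Theorem 6.1.** *Assume $B\succ0$ and, when limits are present, Slater's condition and strict complementary slackness. Fix $k>0$. There is an $\epsilon^*>0$, independent of the rates $\gamma_i>0$, such that the following hold whenever $0<\epsilon_i<\epsilon^*$ for all $i\in V$. The equilibrium (11) of Algorithm 3 is E.S. The equilibrium of Algorithm 2 is E.S., and that of Algorithm 1 is G.E.S.*

*Proof.* See Appendix B.

Since (4) implies $B\succ0$, Theorem 6.1 contains Theorems 4.3, 5.4 and 6.3 of [11]. For $|P|\ge2$, Theorems 4.1 and 5.1 already give the first two of these, with no bound on the $\epsilon_i$. Stability also keeps every $z_{ij}(t)$ close to $\zeta_j$ when the initial state is close to (11), so the denominators in (10) stay positive.

**Remark 1.** (Form of the equations) Where a displayed algorithm in [11] and its analysis differ in a sign or a label, we follow the analysis. The estimator (2) is the one in equations (13) and (26) of [11], with the inputs that produce the quasi-steady states stated there. Our slow dynamics, centered at the equilibrium, are its equations (12), (16) and (24).

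## 7. Conclusion.

The three convergence theorems of [11] follow from one lemma on the estimator, one lemma on the players and an exact cancellation of the tracking lag. When $D\succ0$, passivity settles the first two algorithms for all time constants. When only $B\succ0$ is assumed, an estimate of the estimator error settles all three for small time constants. Two questions are left open here. One is the size of the regions of attraction under generation limits, which, like the decay rates, may depend on the $\epsilon_i$ and $\gamma_i$. The other is whether Algorithm 3 needs small time constants under (4).

## Appendix A. (Communication graph)

The adjacency matrix has $a_{ij}=1$ if $i$ and $j$ are neighbors and $a_{ij}=0$ otherwise. The Laplacian is $L=\operatorname{diag}(\sum_ja_{ij})-[a_{ij}]$. For a connected undirected graph, $L$ is symmetric and positive semidefinite, and its kernel is spanned by $\mathbf 1$. If $\ell$ is its least positive eigenvalue, then

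$$JL=0,\qquad \|v-Jv\|\le\ell^{-1}\|Lv\|\quad\text{for all }v\in\mathbb C^n. \tag{12}$$

## Appendix B.

**Proof of Lemma 2.1:** (a) Multiply the first equation of (3) by $z^H$ and the second by $\mu^H$, add them, and take real parts. The term $\mu^HLz-z^HL\mu$ is purely imaginary, so

$$\operatorname{Re}z^Hu=\|z\|^2+z^HLz+(\operatorname{Re}s)(z^HEz+\mu^HE\mu)\ge\|z\|^2 .$$

In particular $\|z\|\le\|u\|$. If $u=0$, then $z=0$ and $L\mu=0$. Thus $\mu$ is a multiple of $\mathbf 1$, and $\mathbf 1^\top E\mu=0$ gives $\mu=0$.

(b) Put $\theta=|s|\bar\epsilon$, and let $C$ denote constants that depend only on the graph. Since $\|z-Ju\|\le2\|u\|$, we may assume $\theta\le1$. The first equation of (3) then gives $\|L\mu\|\le C\|u\|$.

Because $\sum_j\epsilon_j\mu_j=0$, each $\mu_i$ is a convex combination of the differences $\mu_i-\mu_j$, with weights proportional to $\epsilon_j$. By (12), these differences have modulus at most $2\ell^{-1}\|L\mu\|$. Hence $\|\mu\|\le C\|u\|$, whatever the ratios of the $\epsilon_j$. Now (3) and (12) give

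$$\|z-Jz\|\le\ell^{-1}\|sE\mu\|\le C\theta\|u\|,\qquad \|Jz-Ju\|=\|sJEz\|\le\theta\|u\|.$$

Adding the two bounds proves (b). ∎

**Proof of Lemma 3.1:** If $r$ is not active, then $\lambda_r^*=0$ and $\operatorname{Re}(s-h_r(x^*))>0$, so $\lambda_r=0$. If $r$ is active, then $(Gx)_r=s\lambda_r/\lambda_r^*$. Therefore

$$\operatorname{Re}x^HG^\top\lambda=(\operatorname{Re}s)\sum_{r\text{ active}}\frac{|\lambda_r|^2}{\lambda_r^*}\ge0,\qquad s\lambda=\operatorname{diag}(\lambda^*)Gx .$$

Multiplying the first equation of (7) by $x^H$ and taking real parts gives (a). Multiplying it by $s$ gives (b). If $x=p=0$, it reads $G^\top\lambda=0$. Since $\lambda$ is supported on the active rows, which are linearly independent, (c) follows. ∎

In the remaining proofs we suppose that the Jacobian at the equilibrium has an eigenvalue $s$ with $\operatorname{Re}s\ge0$. By Section 2.1, it suffices to reach a contradiction. This gives global stability for Algorithm 1, whose vector field is affine.

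The components of a corresponding eigenvector carry the names of the states, and $p$ denotes the induced variation of the estimate. The conserved quantities are fixed, so each estimator pair satisfies (3), with $u$ the variation of its input. The variation of $\dot x$ is $sx$, and $(x,\lambda,p)$ satisfies (7).

**Proof of Theorems 4.1 and 5.1:** The pairs $(z,\mu)$ and $(w,\nu)$ satisfy (3) with inputs $u=-Sx$ and $su$. Hence $(w-sz,\nu-s\mu)$ satisfies (3) with input zero, and Lemma 2.1(a) gives $w=sz$. Equation (8) becomes $(s+\gamma_i)(y_i+z_i)=0$. Since $s+\gamma_i\ne0$,

$$y=-S^\top z,\qquad p=-nS^\top z. \tag{13}$$

If $x=0$, then Lemma 2.1(a), (13) and Lemma 3.1(c) make the whole eigenvector vanish. So $x\ne0$.

By (13) and Lemma 2.1(a), $\operatorname{Re}x^Hp=n\operatorname{Re}z^Hu\ge0$. Lemma 3.1(a) now gives $x^HDx\le0$, which contradicts $D\succ0$. ∎

**Proof of Theorem 6.1:** Here $C$ denotes positive constants that depend only on the graph, the game and $k$. We first show that, for each algorithm,

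$$x\ne0,\qquad \|p-\mathbf 1\mathbf 1^\top x\|\le C\min\{1,|s|\bar\epsilon\}\,\|x\|. \tag{14}$$

For Algorithms 1 and 2, the preceding proof established (13) and $x\ne0$ without using $D\succ0$. By (13), $p-\mathbf 1\mathbf 1^\top x=-nS^\top(z-Ju)$ with $u=-Sx$, so Lemma 2.1(b) gives (14).

For Algorithm 3, the three pairs with index $j$ satisfy (3) with inputs $0$, $u^j=-x_ja^j$ and $su^j$. As before, Lemma 2.1(a) gives $z^j=\mu^j=0$ and $d^j=sw^j$. The denominators in (10) therefore have zero variation, and its linearization reads $(s+\gamma_i)(y_{ij}+w_{ij}/\zeta_j)=0$. Thus

$$y_{ij}=-w_{ij}/\zeta_j,\qquad p_i=x_i+\sum_{j\in V\setminus\{i\}}y_{ij}.$$

If $x=0$, these identities and Lemmas 2.1(a) and 3.1(c) again make the eigenvector vanish. So $x\neq0$. Since $Ju^j=-\zeta_jx_j\mathbf 1$, we also have

$$p_i-\mathbf 1^\top x=\sum_{j\in V\setminus\{i\}}(y_{ij}-x_j)=-\sum_{j\in V\setminus\{i\}}\frac{(w^j-Ju^j)_i}{\zeta_j}.$$

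Lemma 2.1(b), applied to each pair $(w^j,\nu^j)$, gives (14).

We finish the three cases together. By (14), $\|p\|\le C\|x\|$. Taking norms in Lemma 3.1(b) and dividing by $\|x\|$ gives $|s|^2\le C(|s|+1)$, so $|s|\le C$. Let $\beta>0$ be the least eigenvalue of $B$. Lemma 3.1(a) and (14) yield

$$\beta\|x\|^2\le x^HDx+\rho\,x^H\mathbf 1\mathbf 1^\top x\le\rho\operatorname{Re}x^H(\mathbf 1\mathbf 1^\top x-p)\le C_0\,\bar\epsilon\,\|x\|^2,$$

where $C_0>0$ depends only on the graph, the game and $k$. This is impossible when $\bar\epsilon<\epsilon^*:=\beta/C_0$. ∎
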